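\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{D_{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{Square-root limits on the rates of statistical divergences and mutual information in finite Markov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How fast can a stochastic system lose information at a time $t$ after its preparation, if its transition rates may be chosen freely? We study this question for continuous-time Markov jump processes with $N$ states and time-independent rates, with no restriction on activity, dissipation or the breaking of detailed balance. The Pearson divergence from a steady state decreases at a rate of at most $C\sqrt{N}/t$ times its initial value, and the Kullback-Leibler divergence at a rate of at most $C\sqrt{N}/t$ times one plus its initial value, where $C$ is an absolute constant. The order $\sqrt{N}$ is optimal in both bounds. The mutual information between the state and a message stored at time zero decreases at a rate of at most $C\sqrt{N}\ln N/t$, which is optimal up to the logarithm. The motion of the distribution obeys a different law. For networks with two-way transitions, the largest possible temporal Fisher information is of order $[N+\min(\cW,N)^{2}]/t^{2}$, where $\cW$ bounds the nonconservative work along a self-avoiding path in units of $k_{B}T$. Driving can therefore raise the maximal speed of the dynamics by a factor of order $\sqrt{N}$, but the maximal rate of loss of stored information by a factor of order $\ln N$ at most.

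\begin{description}
\item[Keywords] rate of divergence, rate of mutual information, temporal Fisher information, speed limits, cycle affinity, cutoff.
\end{description}
\end{abstract}

\maketitle

\section{Introduction}

A Markov system left to itself loses information. Its divergence from a steady state decreases, and so does its mutual information with anything stored in it initially \cite{morimoto,cover}. The rates of these losses measure nonadiabatic entropy production \cite{esposito} and the fading of a memory. Karbowski \cite{karbowski} derived upper bounds on the rates of the Tsallis, R\'enyi and Kullback-Leibler (KL) divergences and of mutual information. Like earlier speed limits \cite{shiraishi,ito,nicholson}, they are expressed through temporal Fisher information, activity and entropy production, and they also contain divergences of higher order. The Fisher information is in turn bounded by the accumulated entropy production or activity \cite{nishiyama}. All these quantities depend on the solution of the master equation, and the last two can be arbitrarily large in a system of a given size. Such bounds leave open how fast information can be lost at all.

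Bounds that depend only on the number of states $N$ are known for first-passage times. Their relative variance is at least $1/N$ \cite{aldous}. The steepest increase property of their densities \cite{ocinneide,yao} gives speed limits of order $N/t$. Under detailed balance a first-passage time is a mixture of passage times of pure-birth chains \cite{miclo}. Norris, Peres and Zhai \cite{norris} showed that in discrete time the probability of a first visit at a given late time $t$ is then at most $\sqrt{2N}/t$, while without detailed balance the order $N/t$ is attained. There are also restrictions on the spectrum. The coherence of an oscillating mode is limited by the cycle affinity \cite{ohga}, and a fixed frequency band holds only about $\sqrt{N}$ distinguishable modes \cite{baumann}. The generators in question need not be normal, however, so their eigenvalues do not control the decay of a divergence at finite times.

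In this work we find the largest possible rates, for continuous time and time-independent transition rates. For the Pearson and KL divergences from a steady state, the answer is of order $\sqrt{N}/t$ relative to the initial divergence, provided in the KL case that the latter is at least of order one (Theorem~\ref{th:div}). For the mutual information with a stored message it lies between the orders $\sqrt{N}/t$ and $\sqrt{N}\ln N/t$ (Theorem~\ref{th:mi}). Neither result assumes detailed balance. The route through Fisher information cannot give these orders, because a driven system can move at the speed $N/t$. We also determine the maximal Fisher information, up to a constant factor, as a function of the size and of the driving work (Theorem~\ref{th:fisher}). The main new tool is a decay estimate for positive semigroups (Lemma~\ref{le:key}), which is proved by counting the states that a trajectory has to visit.

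\section{Preliminaries}

\subsection{Master equation and statistical divergences.}

The system has $N\ge 2$ states and jumps from $x$ to $y\ne x$ at a constant rate $w(x,y)\ge 0$. Its state at time $t$ is $X_{t}$, with distribution $p_{t}$ obeying
\begin{equation}
\dot{p}_{t}(y)=\sum_{x}\big[p_{t}(x)w(x,y)-p_{t}(y)w(y,x)\big].
\label{master}
\end{equation}
We write $\dot{p}_{t}=p_{t}L$ and $p_{t}=p_{0}P_{t}$, with $P_{t}=e^{tL}$. A steady state $\pi$ is a distribution with $\pi L=0$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_{0}=370$.

For $q$ with positive entries and $h=p/q$, the Pearson divergence (the Tsallis divergence of order two) and the KL divergence are
\begin{equation}
T_{2}(p\|q)=\sum_{x}q(x)[h(x)-1]^{2},\qquad
\KL(p\|q)=\sum_{x}p(x)\ln h(x).
\end{equation}
The second definition is also used for nonnegative $p$ that are not normalized. The temporal Fisher information is $I_{F}(t)=\sum_{x}\dot{p}_{t}(x)^{2}/p_{t}(x)$. The Cauchy-Schwarz inequality gives $\|\dot{p}_{t}\|_{1}\le\sqrt{I_{F}(t)}$.

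\subsection{Rate of KL divergence and useful relations.}

If $p$ and $q$ both evolve by Eq.~(\ref{master}), differentiation gives $-d\KL(p\|q)/dt=\sigma(p,q)$, where
\begin{equation}
\sigma(p,q)=\sum_{x\ne y}q(x)w(x,y)\Big[h(x)\ln\frac{h(x)}{h(y)}-h(x)+h(y)\Big].
\label{sigma}
\end{equation}
The logarithmic term is zero when $h(x)=0$. At positive times the support of $p$ is fixed and closed under jumps, so the sum is finite. Each bracket is nonnegative, and it is convex and homogeneous of degree one in $p$. Hence $\sigma$ is subadditive in $p$. Since $p_{t}=p_{t-u}P_{u}$, we obtain for $0<u<t$ and every positive distribution $q$
\begin{equation}
\sigma(p_{t},qP_{u})\le\sum_{x}p_{t-u}(x)\,\sigma\big(P_{u}(x,\cdot),qP_{u}\big).
\label{shift}
\end{equation}
The divergence of $P_{u}(x,\cdot)$ from $qP_{u}$ starts at $\ln[1/q(x)]$ and stays nonnegative. Therefore
\begin{equation}
\int_{0}^{\infty}\sigma\big(P_{u}(x,\cdot),qP_{u}\big)\,du\le\ln\frac{1}{q(x)}.
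\label{budget}
\end{equation}
We shall average Eq.~(\ref{shift}) over $u$. This is an entropic version of a device used for hitting times in Lemma 2.1 of Ref.~\cite{norris}.

\section{General bounds on the rates of divergences}

\begin{theorem}\label{th:div}
Let $\pi$ be a steady state of Eq.~(\ref{master}) with positive entries. For every initial distribution $p_{0}$ and every $t>0$,
\begin{align}
-\frac{d}{dt}T_{2}(p_{t}\|\pi)&\le C_{0}\frac{\sqrt{N}}{t}\,T_{2}(p_{0}\|\pi),
\label{pearson}\\
-\frac{d}{dt}\KL(p_{t}\|\pi)&\le 70\,C_{0}\frac{\sqrt{N}}{t}\,\big[1+\KL(p_{0}\|\pi)\big].
\label{kl}
\end{align}
Conversely, for all sufficiently large $N$, Eq.~(\ref{pearson}) is attained up to a constant factor by some rates, some $p_{0}\ne\pi$ and some $t$. For such $N$ and every $d_{0}\ge1$ there are also rates, $p_{0}$ and $t$ with $\KL(p_{0}\|\pi)\le d_{0}$ and $-d\KL(p_{t}\|\pi)/dt\ge c\sqrt{N}d_{0}/t$.
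\end{theorem}

The upper bounds are proved in this section. The examples for all the lower bounds of the paper are in Sec.~\ref{sec:examples}.

\subsection{A decay estimate for positive semigroups.}

We need to allow killing. Let $A$ be an $N\times N$ matrix with nonnegative off-diagonal entries, and let $\pi$ be a vector of positive weights, not necessarily normalized. Assume that
\begin{equation}
k(x)=-\sum_{y}A(x,y)\ge0,\qquad
k^{*}(y)=-\frac{1}{\pi(y)}\sum_{x}\pi(x)A(x,y)\ge0.
\label{killing}
\end{equation}
Put $Q_{t}=e^{tA}$, $\langle f,g\rangle=\sum_{x}\pi(x)f(x)g(x)$ and $\|f\|^{2}=\langle f,f\rangle$. Expanding the square shows that
\begin{equation}
\cE(f)\equiv-2\langle f,Af\rangle
=\sum_{x\ne y}\pi(x)A(x,y)[f(x)-f(y)]^{2}+\langle k+k^{*},f^{2}\rangle .
\label{energy}
\end{equation}
We have $-d\|Q_{t}f\|^{2}/dt=\cE(Q_{t}f)$. The adjoint $A^{*}$ satisfies the same assumptions and has the same form $\cE$.

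\begin{lemma}\label{le:key}
If $\langle f,g\rangle^{2}\le\cE(f)$ for all $f$, then $\|Q_{t}g\|^{2}\le C_{0}\sqrt{N}/t$ for all $t>0$.
\end{lemma}

The idea is to represent the state $x$ by the function $s\mapsto Q_{s}g(x)$. Let $K$ be the largest value of $t\|Q_{t}g\|^{2}$. These functions then point in at least about $K$ different directions, so a typical neighborhood contains at most about $N/K$ states. A trajectory crosses such a neighborhood with very little noise, which takes at least about $K$ states. Hence $K^{2}$ is at most of order $N$. The last count follows the idea of Aldous and Shepp \cite{aldous}. The count of directions resembles the spreading property of spectral embeddings \cite{lee}.

\medskip
\pf {\it Step 1: choice of the time scale.} Assume $g\ne0$, and write $g_{s}=Q_{s}g$ and $\varphi(s)=\|g_{s}\|^{2}$. For every $f$,
\begin{equation}
\int_{0}^{\infty}\langle f,g_{s}\rangle^{2}ds
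=\int_{0}^{\infty}\langle Q_{s}^{*}f,g\rangle^{2}ds
\le\int_{0}^{\infty}\cE(Q_{s}^{*}f)\,ds\le\|f\|^{2}.
\label{bessel}
\end{equation}
Summing over an orthonormal basis gives $\int_{0}^{\infty}\varphi\,ds\le N$. As $\varphi$ is nonincreasing, $s\varphi(s)$ tends to zero at both ends of $(0,\infty)$ and attains its maximum $K$ at some $s_{0}$. Replacing $A$ by $s_{0}A$ and $g$ by $\sqrt{s_{0}}\,g$ preserves the hypothesis and the value of $K$. We may thus take $s_{0}=1$, so that
\begin{equation}
K=\varphi(1)\le\varphi(s)\le2K\qquad(1/2\le s\le1).
\label{doubling}
\end{equation}
Let $\Phi(x)\in L^{2}[1/2,1]$ be the function $s\mapsto g_{s}(x)$. The inner product and norm of this space are written with a dot and with $|\cdot|$. Then
\begin{equation}
Z\equiv\sum_{x}\pi(x)|\Phi(x)|^{2}=\int_{1/2}^{1}\varphi(s)\,ds\ge K/2.
\label{Z}
\end{equation}

{\it Step 2: neighborhoods contain few states.} Let $B(x)$ be the set of states $y$ with $|\Phi(y)-\Phi(x)|<|\Phi(x)|/2$, and let $m(x)$ be their number. For a unit vector $e\in L^{2}[1/2,1]$, Eq.~(\ref{bessel}) gives $\langle f,\int_{1/2}^{1}e(s)g_{s}ds\rangle\le\|f\|$ for all $f$. Therefore
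\begin{equation}
\sum_{x}\pi(x)[\Phi(x)\cdot e]^{2}=\Big\|\int_{1/2}^{1}e(s)g_{s}\,ds\Big\|^{2}\le1.
\label{isotropy}
\end{equation}
If $y\in B(x)$, then $\Phi(y)\ne0$, and $\Phi(x)$ lies within $|\Phi(x)|/2$ of the line spanned by $e_{y}=\Phi(y)/|\Phi(y)|$. Hence $[\Phi(x)\cdot e_{y}]^{2}\ge\frac34|\Phi(x)|^{2}$. Applying Eq.~(\ref{isotropy}) to each $e_{y}$ and summing over $y$, we get
\begin{equation}
\sum_{x}\pi(x)|\Phi(x)|^{2}m(x)\le 4N/3.
\label{count}
\end{equation}

{\it Step 3: trajectories leave their neighborhoods quickly.} Let $Y_{u}$ jump with the rates $A(x,y)$ and go to an absorbing state $\dagger$ at the rate $k(x)$. Put $\Phi(\dagger)=0$. Let $\E=\sum_{x}\pi(x)\E_{x}$, where $\E_{x}$ is the expectation for $Y_{0}=x$. For $1/2\le s\le1$, the Cauchy-Schwarz inequality with Eqs.~(\ref{bessel}) and (\ref{doubling}) yields
\begin{equation}
\frac{K}{16}\int_{0}^{16/K}\langle g_{s},g_{s+v}\rangle\,dv\le\frac{\sqrt{K}}{4}\|g_{s}\|\le\frac{\varphi(s)}{4}.
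\end{equation}
Integrating over $s$, we find a time $v\le16/K$ for which
\begin{equation}
\E\big[\Phi(Y_{0})\cdot\Phi(Y_{v})\big]=\int_{1/2}^{1}\langle g_{s},g_{s+v}\rangle\,ds\le Z/4.
\label{decor}
\end{equation}
Let $\Omega$ be the event that the trajectory is outside $B(Y_{0})$ at some time in $[0,v]$, and define $a$ by $\E[|\Phi(Y_{0})|^{2};\Omega]=aZ$. Outside $\Omega$ we have $\Phi(Y_{0})\cdot\Phi(Y_{v})\ge|\Phi(Y_{0})|^{2}/2$. Since $k^{*}\ge0$, we have $\pi Q_{u}\le\pi$ for all $u$, and so $\E|\Phi(Y_{v})|^{2}\le Z$. By the Cauchy-Schwarz inequality, $\Omega$ contributes at least $-\sqrt{a}\,Z$ to the left side of Eq.~(\ref{decor}). Thus $(1-a)/2-\sqrt{a}\le1/4$, which forces $a\ge1/20$.

{\it Step 4: leaving requires many states.} Let $V$ be the sum of $|\Phi(Y_{u})-\Phi(Y_{u-})|^{2}$ over the jumps in $[0,v]$, including a jump to $\dagger$. By $\pi Q_{u}\le\pi$ and Eq.~(\ref{energy}),
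\begin{equation}
\E V\le v\int_{1/2}^{1}\cE(g_{s})\,ds=v\,[\varphi(1/2)-\varphi(1)]\le16.
\label{noise}
\end{equation}
Suppose that $\Omega$ occurs and $\Phi(Y_{0})\ne0$. Stop the trajectory at its first exit from $B(Y_{0})$ and erase its loops. The remaining jumps are jumps of the original trajectory. They start from distinct states of $B(Y_{0})$, so there are at most $m(Y_{0})$ of them. Together they displace $\Phi$ by at least $|\Phi(Y_{0})|/2$. Hence $|\Phi(Y_{0})|\le2\sqrt{m(Y_{0})V}$ on $\Omega$. With Eqs.~(\ref{count}) and (\ref{noise}), this gives
\begin{equation}
\frac{Z}{20}\le aZ\le2\,\E\Big[|\Phi(Y_{0})|\sqrt{m(Y_{0})V}\Big]\le2\sqrt{\frac{4N}{3}}\sqrt{16}.
\end{equation}
By Eq.~(\ref{Z}), $K\le640\sqrt{N/3}\le C_{0}\sqrt{N}$. \epf

\subsection{Rate of Pearson divergence.}

Take $A=L$ with the steady state $\pi$ as the weight, so that $k=k^{*}=0$. The function $f_{t}=p_{t}/\pi-1$ satisfies $f_{t}=Q_{t}^{*}f_{0}$. Hence $T_{2}(p_{t}\|\pi)=\|f_{t}\|^{2}$ and $-dT_{2}/dt=\cE(f_{t})$. Fix $t$ with $\cE(f_{t})>0$. Define $g$ by $\langle f,g\rangle=\cE(f,f_{t})/\sqrt{\cE(f_{t})}$, where $\cE(\cdot,\cdot)$ is the symmetric bilinear form of $\cE$. This $g$ satisfies the hypothesis of Lemma~\ref{le:key} by the Cauchy-Schwarz inequality. Consequently
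\begin{equation}
\cE(f_{t})=\langle f_{t},g\rangle^{2}=\langle f_{0},Q_{t}g\rangle^{2}\le C_{0}\frac{\sqrt{N}}{t}\|f_{0}\|^{2},
\end{equation}
which is Eq.~(\ref{pearson}).

\subsection{Peak and average occupation probabilities.}

To use Eq.~(\ref{shift}) we need to dominate $p_{t-u}$ by a measure that does not depend on $u$. Such a measure is obtained by applying Lemma~\ref{le:key} both forward and backward in time.

\begin{lemma}\label{le:peak}
Let $p_{s}$ be a nonnegative solution of Eq.~(\ref{master}), let $t>0$, and put $\rho=t^{-1}\int_{0}^{\infty}e^{-u/t}p_{u}\,du$. Then $p_{s}\le7C_{0}\sqrt{N}\rho$ entrywise for $t/2\le s\le t$.
\end{lemma}

\pf By linearity we may start from a single state $a$. Fix a state $b$ and let $G=\int_{0}^{\infty}e^{-u/t}P_{u}\,du=(t^{-1}-L)^{-1}$, so that $\rho(b)=G(a,b)/t$. If $G(a,b)=0$, then $p_{s}(b)=0$. Otherwise, keep only the states $x$ with $G(a,x)G(x,b)>0$. These are the states that lie on some trajectory from $a$ to $b$. On them define the Doob transform
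\begin{equation}
A(x,y)=\big[L(x,y)-t^{-1}\delta_{xy}\big]\frac{G(y,b)}{G(x,b)},\qquad
\pi(x)=\frac{G(a,x)G(x,b)}{G(a,b)}.
\end{equation}
Since $G$ is the inverse of $t^{-1}-L$, Eq.~(\ref{killing}) holds with $k(x)=\delta_{xb}/\pi(b)$ and $k^{*}(x)=\delta_{xa}/\pi(a)$. Thus $\langle f,k\rangle=f(b)$, $\langle f,k^{*}\rangle=f(a)$, and $\cE(f)\ge f(a)^{2}+f(b)^{2}$ by Eq.~(\ref{energy}). Lemma~\ref{le:key} applies to $A$ with $g=k$ and to $A^{*}$ with $g=k^{*}$. It gives
\begin{equation}
\frac{e^{-s/t}P_{s}(a,b)}{G(a,b)}=\langle k^{*},Q_{s}k\rangle
\le\|Q_{s/2}^{*}k^{*}\|\,\|Q_{s/2}k\|\le\frac{2C_{0}\sqrt{N}}{s}.
\end{equation}
Finally, $2(t/s)e^{s/t}\le4\sqrt{e}<7$ for $t/2\le s\le t$. \epf

\subsection{Rate of Kullback-Leibler divergence.}

Suppose that a nonnegative solution satisfies $p_{s}\le\nu$ for $t/2\le s\le t$. Take $q=\pi$ in Eq.~(\ref{shift}), integrate over $0<u<t/2$, and use Eq.~(\ref{budget}). The result is
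\begin{equation}
\frac{t}{2}\,\sigma(p_{t},\pi)\le\sum_{x}\nu(x)\ln\frac{1}{\pi(x)}.
\label{dominated}
\end{equation}
Write $D_{0}=\KL(p_{0}\|\pi)$ and split $p_{0}=p_{0}'+p_{0}''$, where $p_{0}'$ is the restriction of $p_{0}$ to the states with $p_{0}\le N^{1/4}\pi$. Let the two parts evolve separately. For the first we can take $\nu=N^{1/4}\pi$, so that
\begin{equation}
\frac{t}{2}\,\sigma(p_{t}',\pi)\le N^{1/4}\ln N\le\frac{4}{e}\sqrt{N}.
\label{low}
\end{equation}
Let $\eta$ be the mass of the second part, and let $D''=\KL(p_{0}''\|\pi)$. The choice of threshold gives $\eta\ln N\le4D''$, and the inequality $h\ln h\ge-1/e$ gives $D''\le D_{0}+1/e$. Let $\rho$ be the time average of $p''$ from Lemma~\ref{le:peak}. It has mass $\eta$. Also $\KL(\rho\|\pi)\le D''$, because the divergence is convex and does not increase in time. Therefore
\begin{equation}
\sum_{x}\rho(x)\ln\frac{1}{\pi(x)}=\KL(\rho\|\pi)+\sum_{x}\rho(x)\ln\frac{1}{\rho(x)}
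\le D''+\eta\ln\frac{N}{\eta}\le5D_{0}+\frac{6}{e}.
\end{equation}
We use Eq.~(\ref{dominated}) for $p''$ with $\nu=7C_{0}\sqrt{N}\rho$ and add Eq.~(\ref{low}). Subadditivity of $\sigma$ yields
\begin{equation}
t\,\sigma(p_{t},\pi)\le\sqrt{N}\Big[\frac{8}{e}+14C_{0}\Big(5D_{0}+\frac{6}{e}\Big)\Big]\le70C_{0}\sqrt{N}(1+D_{0}),
\end{equation}
which is Eq.~(\ref{kl}).

\section{Bounds on the rate of mutual information}

Let a message $M$ take finitely many values $a$ with probabilities $\mu_{a}>0$. The value $a$ is stored by preparing the distribution $p_{0}^{a}$, and the transition rates do not depend on $a$. With $p_{t}=\sum_{a}\mu_{a}p_{t}^{a}$, the information retained at time $t$ is $I(M;X_{t})=\sum_{a}\mu_{a}\KL(p_{t}^{a}\|p_{t})$. No steady state is involved here. For two equally likely values, this is the Jensen-Shannon divergence between two arbitrary time-dependent solutions.

\begin{theorem}\label{th:mi}
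For all time-independent rates, all messages as above and all $t>0$,
\begin{equation}
-\frac{d}{dt}I(M;X_{t})\le14\,C_{0}\frac{\sqrt{N}\ln N}{t}.
\label{mi}
\end{equation}
For $0<t<t'$ there is a stochastic matrix $R$, depending only on the rates and on $t,t'$, such that for every initial distribution
\begin{equation}
\frac12\|p_{t'}R-p_{t}\|_{1}\le\Big[7C_{0}\sqrt{N}\ln N\,\ln\frac{t'}{t}\Big]^{1/2}.
\label{recovery}
\end{equation}
For all sufficiently large $N$, some system with detailed balance loses information about a binary message at a rate of at least $c\sqrt{N}/t$ at some time $t$.
\end{theorem}

\pf Discard the states that cannot be reached from the support of $p_{0}$. The average $\rho$ of $p$ from Lemma~\ref{le:peak} is then a positive distribution. For any positive solution $q$,
\begin{equation}
I(M;X_{t})=\sum_{a}\mu_{a}\KL(p_{t}^{a}\|q_{t})-\KL(p_{t}\|q_{t}).
\end{equation}
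Choose the solution that starts from $\rho$ at time $t-u$, where $0<u<t/2$, and differentiate. Since $\sigma\ge0$, Eq.~(\ref{shift}) and Lemma~\ref{le:peak} give
\begin{equation}
-\frac{d}{dt}I(M;X_{t})\le\sum_{a}\mu_{a}\sigma(p_{t}^{a},\rho P_{u})
\le7C_{0}\sqrt{N}\sum_{x}\rho(x)\,\sigma\big(P_{u}(x,\cdot),\rho P_{u}\big).
\end{equation}
The left side does not depend on $u$. We integrate over $0<u<t/2$ and use Eq.~(\ref{budget}) with $\sum_{x}\rho(x)\ln[1/\rho(x)]\le\ln N$. This proves Eq.~(\ref{mi}).

Now take $M=X_{0}$ with any distribution $\mu$. Let $R_{\mu}(y,x)=\Pr(X_{t}=x\,|\,X_{t'}=y)$, with arbitrary stochastic rows where the condition has probability zero. The Markov property, the data processing inequality and Pinsker's inequality \cite{cover} give, in turn,
\begin{align}
I(X_{0};X_{t})-I(X_{0};X_{t'})&=I(X_{0};X_{t}\,|\,X_{t'})
\ge\sum_{a}\mu_{a}\KL\big(P_{t}(a,\cdot)\,\|\,P_{t'}(a,\cdot)R_{\mu}\big)\nonumber\\
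&\ge2\Big[\sum_{a}\frac{\mu_{a}}{2}\|P_{t}(a,\cdot)-P_{t'}(a,\cdot)R_{\mu}\|_{1}\Big]^{2}.
\end{align}
By Eq.~(\ref{mi}), the sum in the last bracket is at most the right side of Eq.~(\ref{recovery}). With a general stochastic matrix $R$ in place of $R_{\mu}$, this sum is continuous, linear in $\mu$ and convex in $R$. The minimax theorem \cite{sion} therefore provides one $R$ that works for all $\mu$, and in particular for every initial state. Convexity extends the bound to every initial distribution. The last assertion is proved in Sec.~\ref{sec:examples}. \epf

\section{Thermodynamic bounds on temporal Fisher information}

\subsection{Size, driving and speed.}

In this section the network is connected, and $w(x,y)>0$ exactly when $w(y,x)>0$. Given energies $U(x)$ in units of $k_{B}T$, local detailed balance assigns to a jump the nonconservative work
\begin{equation}
b(x,y)=\ln\frac{w(x,y)}{w(y,x)}+U(y)-U(x).
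\end{equation}
We use two measures of driving,
\begin{equation}
\cW=\min_{U}\max_{\text{paths}}\Big|\sum b\Big|,\qquad
\cF=\max_{\text{cycles}}\Big|\sum b\Big|,
\end{equation}
where the sums run along self-avoiding paths and simple cycles. The second is the largest cycle affinity \cite{schnakenberg}, taken to be zero for a tree. Both vanish exactly under detailed balance. In general $\cF\le2\cW$, while on a ring $\cW\le\cF$.

\begin{theorem}\label{th:fisher}
For such a network with time-independent rates, every initial distribution and every $t>0$,
\begin{equation}
t^{2}I_{F}(t)\le C\Big[N+\min\big(\cW^{2},\ \cF^{2}\ln N,\ N^{2}\big)\Big].
\label{fisher}
\end{equation}
For all sufficiently large $N$ and every $W\ge0$, there are a network with $\cW\le W$ and $\cF\le W$, an initial distribution and a time for which $t^{2}I_{F}(t)\ge t^{2}\|\dot{p}_{t}\|_{1}^{2}\ge c\,[N+\min(W,N)^{2}]$.
\end{theorem}

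Driving work below $\sqrt{N}\,k_{B}T$ thus changes the maximal speed $\sqrt{I_{F}}$ by at most a constant factor. Above this threshold the maximal speed grows in proportion to the work, and it saturates at $N\,k_{B}T$.

\subsection{Reduction to a single time window.}

Let $\xi=\dot{p}_{t}/p_{t}$, and write $\nabla f=f(y)-f(x)$ on the pair $(x,y)$. Sums without indices run over ordered pairs. Since $\dot{p}_{t}$ also solves Eq.~(\ref{master}), direct differentiation gives the identities \cite{ito}
\begin{equation}
I_{F}=\sum p_{t}(x)w(x,y)\nabla\xi,\qquad
-\frac{dI_{F}}{dt}=\cD\equiv\sum p_{t}(x)w(x,y)(\nabla\xi)^{2}.
\label{score}
\end{equation}
Each $p_{t}(x)$ is analytic in $t$, so $t^{2}I_{F}(t)\to0$ as $t\to0$. On any interval $(0,T]$ the function $t^{2}I_{F}(t)$ therefore attains a maximum $K^{2}$, and it suffices to bound $K$. Multiplying all rates by a constant changes neither $\cW$ nor $\cF$, so we may place the maximum at $t=1$. In what follows, integrals without limits are over $1/2\le t\le1$. On this window $K^{2}\le I_{F}(t)\le K^{2}/t^{2}$, and hence
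\begin{equation}
\int I_{F}\,dt\ge\frac{K^{2}}{2},\qquad\int\cD\,dt\le3K^{2},\qquad\int\|\dot{p}_{t}\|_{1}dt\le K.
\label{window}
\end{equation}

Let $\rho=\int_{0}^{\infty}e^{-u}p_{u}\,du$ and $h=p_{t}/\rho$. Then $\rho L=\rho-p_{0}$, and $\int h(x)\,dt\le e$ for every $x$. With $\rho$ held fixed, Eq.~(\ref{sigma}) reads
\begin{equation}
\sigma(p_{t},\rho)=-\frac{d}{dt}\KL(p_{t}\|\rho)+\sum_{x}h(x)[\rho(x)-p_{0}(x)].
\end{equation}
The last sum is at most 1. Lemma~\ref{le:peak} gives $\KL(p_{1/2}\|\rho)\le\ln(7C_{0}\sqrt{N})$, so that
\begin{equation}
\int\sigma(p_{t},\rho)\,dt\le C\ln N.
\label{age}
\end{equation}
From Eqs.~(\ref{score})--(\ref{age}), Appendix~\ref{app:work} derives $K\le6N$ and $K^{2}\le C(N+\cW^{2})$, and Appendix~\ref{app:affinity} derives $K^{2}\le C(N+\cF^{2}\ln N)$. Together these prove Eq.~(\ref{fisher}).

\section{Comparison of the bounds: One-step processes}\label{sec:examples}

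Table~\ref{tab} summarizes the results. The examples below prove the lower bounds in Theorems~\ref{th:div}--\ref{th:fisher}. They use the following consequence of Stirling's formula, valid for integers $0\le x\le\sqrt{n}$ with an absolute constant $c_{1}>0$:
\begin{equation}
e^{-n}\frac{n^{n-x}}{(n-x)!}\ge\frac{c_{1}}{\sqrt{n}}.
\label{poisson}
\end{equation}

\begin{table}[h]
\caption{Largest values over $N$-state systems with time-independent rates, up to constant factors.}
\label{tab}
\begin{tabular}{|l l c c|}
\hline
Quantity & Constraint & \ Upper bound\ & \ Attained\ \\
\hline
$t\,|\dot{T}_{2}(p_{t}\|\pi)|/T_{2}(p_{0}\|\pi)$ & none & $\sqrt{N}$ & $\sqrt{N}$\\
$t\,|\dot{D}_{KL}(p_{t}\|\pi)|$ & $\KL(p_{0}\|\pi)\le d_{0}$, with $d_{0}\ge1$ & $\sqrt{N}d_{0}$ & $\sqrt{N}d_{0}$\\
$t\,|\dot{I}(M;X_{t})|$ & none & $\sqrt{N}\ln N$ & $\sqrt{N}$\\
$t\sqrt{I_{F}}$ & $\cW\le W$ & $\sqrt{N}+\min(W,N)$ & \ $\sqrt{N}+\min(W,N)$\\
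$t\sqrt{I_{F}}$ & $\cF\le W$ & $\sqrt{N}+\min(W\sqrt{\ln N},N)$ & \ $\sqrt{N}+\min(W,N)$\\
\hline
\end{tabular}
\end{table}

\subsection{A ring with one slow step.}

Let $n=N-1$. The jumps $1\to2\to\dots\to n\to0$ have rate 1, and the jump $0\to1$ has rate $\epsilon$. The steady state is $\pi(0)=1/(1+n\epsilon)$ and $\pi(x)=\epsilon\pi(0)$ for $x\ge1$. We take $t=n$ and $h=p_{t}/\pi$, and keep only the contribution of the jump $n\to0$ to each rate. Note that $h(0)\le\epsilon/\pi(1)$.

For the Pearson divergence, let $p_{0}$ be uniform on $1,\dots,m$ with $m=\lfloor\sqrt{n}\rfloor$, and let $\epsilon=c_{1}/(2\sqrt{n})$. Then $T_{2}(p_{0}\|\pi)\le1/[m\pi(1)]$, and $p_{t}(n)\ge c_{1}/\sqrt{n}$ by Eq.~(\ref{poisson}). Equation~(\ref{energy}) gives
\begin{equation}
-t\frac{dT_{2}}{dt}\ge n\pi(1)[h(n)-h(0)]^{2}\ge\frac{c_{1}^{2}}{4\pi(1)}\ge\frac{c_{1}^{2}}{4}\,m\,T_{2}(p_{0}\|\pi).
\end{equation}

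For the KL divergence, put $\Lambda=\max(d_{0},4\ln N)$ and $\eta=d_{0}/\Lambda$, so that $1/(4\ln N)\le\eta\le1$. Choose $1/\epsilon=e^{\Lambda}-n$, which makes $\pi(1)=e^{-\Lambda}$. Let $p_{0}$ be the mixture of $\pi$, with weight $1-\eta$, and the state 1, with weight $\eta$. By convexity, $\KL(p_{0}\|\pi)\le\eta\Lambda=d_{0}$. Moreover $p_{t}(n)\ge c_{1}\eta/\sqrt{n}$, and so $h(n)/h(0)\ge p_{t}(n)/\epsilon\ge e^{1+\Lambda/2}$ for large $N$, uniformly in $d_{0}$. Equation~(\ref{sigma}) gives
\begin{equation}
-t\frac{d\KL}{dt}\ge n\,p_{t}(n)\Big[\ln\frac{h(n)}{h(0)}-1\Big]\ge\frac{c_{1}}{2}\sqrt{n}\,d_{0}.
\end{equation}

\subsection{Two merging chains.}

Take two chains of $n=\lfloor(N-1)/2\rfloor$ states each, with forward rate 1, that lead into a common final state. A remaining state, if any, is left isolated. A fair bit $M$ selects the chain at whose beginning the system starts. The bit is known exactly until the final state is reached, and is then lost completely. Hence, at $t=n$,
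\begin{equation}
-t\frac{d}{dt}I(M;X_{t})=n\,e^{-n}\frac{n^{n-1}}{(n-1)!}\ln2\ge c_{1}\sqrt{n}\ln2.
\end{equation}
Now add small backward rates. The graph has no cycles, so detailed balance holds. The rate of loss is $\sum_{a}\mu_{a}\sigma(p_{t}^{a},p_{t})$. The terms for the two jumps into the final state supply the value above and vary continuously with the rates. All other terms are nonnegative, so the lower bound persists with a smaller constant.

\subsection{A chain and a uniformly driven ring.}

On the chain $0\to1\to\dots\to N-1$ with unit rates, start at 0 and take $t=n=\lfloor N/2\rfloor$. The derivative of $\Pr(X_{t}\ge n)$ is $p_{t}(n-1)\ge c_{1}/\sqrt{n}$. Hence $t\|\dot{p}_{t}\|_{1}\ge c\sqrt{N}$. This persists with small backward rates, and then $\cW=\cF=0$.

On a ring of $N$ states, take the forward and backward rates $e^{\pm f/2}$ with $f=\min(W,N)/N$. Then $\cW\le\cF\le W$. Start from $p_{0}(x)=[1+\frac12\cos(2\pi x/N)]/N$. The mean of $e^{2\pi ix/N}$ at time $t$ is $\frac14e^{(-\gamma+i\omega)t}$, where $\gamma=2\cosh(f/2)[1-\cos(2\pi/N)]$ and $\omega=2\sinh(f/2)\sin(2\pi/N)$. At $t=1/\gamma$,
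\begin{equation}
t\|\dot{p}_{t}\|_{1}\ge\frac{\omega}{4e\gamma}=\frac{1}{4e}\tanh\frac{f}{2}\,\cot\frac{\pi}{N}\ge c\min(W,N).
\end{equation}
The better of the two examples proves the lower bound in Theorem~\ref{th:fisher}.

The ring also shows why Theorem~\ref{th:div} needs a separate argument. For the Pearson divergence from a steady state, the bound B1 of Ref.~\cite{karbowski} reads $|\dot{T}_{2}|\le2[I_{F}\,\mathrm{Var}_{p}(p/\pi)]^{1/2}$. For $f=1$ and $t=1/\gamma$ its right side is of order $N/t$. However, $T_{2}=e^{-2\gamma t}/8$ decreases at a rate of order $1/t$. Fisher information counts the rotation of the distribution, which destroys no information.

\section{Applications}

\subsection{Delayed release of free energy.}

The rate $-d\KL(p_{t}\|\pi)/dt$ is the nonadiabatic entropy production \cite{esposito}. Under detailed balance it is the total entropy production, and $k_{B}T\KL(p_{t}\|\pi)$ is the free energy in excess of equilibrium. Suppose that $\KL(p_{0}\|\pi)\ge1$ and that a fixed fraction of it is lost between the times $t$ and $(1+\delta)t$. Integrating Eq.~(\ref{kl}) gives $N\ge c/\delta^{2}$, with $c$ depending on the fraction. Faster rates and a steady supply of fuel cannot lower this requirement.

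\subsection{Abrupt forgetting and cutoff.}

Consider a Markov memory, such as a model synapse with $N$ internal states, that is left to evolve with fixed rates. If it loses an amount $\Delta I$ of information between $t$ and $(1+\delta)t$, then Eq.~(\ref{mi}) requires $\sqrt{N}\ln N\ge\Delta I/(14C_{0}\delta)$. For $\delta\ll1/(\sqrt{N}\ln N)$, Eq.~(\ref{recovery}) shows that any readout available at the earlier time can be imitated at the later time with a small error.

Stochastic matrices do not increase total variation distance. The distance between two solutions therefore falls, between $t$ and $t'$, by at most twice the right side of Eq.~(\ref{recovery}). In particular, a fall from $3/4$ to $1/4$ that begins at time $t$ lasts at least $ct/(\sqrt{N}\ln N)$. This limits the sharpness of cutoff \cite{levin} in every continuous-time chain with $N$ states, reversible or not. The pure-birth chain has a window of order $t/\sqrt{N}$.

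\subsection{Distributions with different dynamics.}

When $p$ and $q$ obey different master equations, their divergence need not be monotone. Theorem~\ref{th:fisher} then bounds both Fisher informations in the inequalities of Ref.~\cite{karbowski} by size and driving alone. Suppose that both networks satisfy the assumptions of that theorem and have $\cW\le W$. The total variation distance between $p_{t}$ and $q_{t}$ then changes at a rate of at most $C[\sqrt{N}+\min(W,N)]/t$.

\section{Conclusions}

For continuous-time Markov systems with fixed rates, the motion of a distribution and the loss of information obey different limits. The maximal speed of motion rises from order $\sqrt{N}/t$ to order $N/t$ as the driving work rises from $\sqrt{N}\,k_{B}T$ to $N\,k_{B}T$. The Pearson and KL divergences from a steady state obey a square-root law at any driving, and so does the stored mutual information up to a logarithm.

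Some gaps remain. We have not decided whether the factor $\ln N$ is needed in Eq.~(\ref{mi}), or in the term of Eq.~(\ref{fisher}) that contains the cycle affinity. Sharp bounds for Tsallis and R\'enyi divergences of other orders are not obtained here, and the numerical constants have not been optimized.

\appendix

\section{Upper limit on Fisher information in terms of the driving work.}\label{app:work}

A flow is a nonnegative function $j(x,y)$, and its net inflow at $y$ is $\sum_{x}[j(x,y)-j(y,x)]$. We use the standard flow decomposition \cite{ahuja}. Go through the directed simple cycles in a fixed order, and subtract from the flow the largest possible multiple of each. The remainder depends continuously on the flow and contains no cycle. It is a superposition of self-avoiding paths, whose total weight is half the $\ell^{1}$ norm of the net inflow.

Apply this to the current $[p_{t}(x)w(x,y)-p_{t}(y)w(y,x)]_{+}$, and call the remainder $j_{t}$. Its net inflow is $\dot{p}_{t}$, so $I_{F}=\sum j_{t}\nabla\xi$. On the support of $j_{t}$ define
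\begin{equation}
z=\frac{j_{t}(x,y)}{p_{t}(x)w(x,y)},\qquad
F=\ln\frac{p_{t}(x)w(x,y)}{p_{t}(y)w(y,x)},\qquad
\Gamma=\sum j_{t}z .
\end{equation}
Then $z\le1-e^{-F}\le\min(1,F)$. The Cauchy-Schwarz inequality gives $I_{F}\le\sqrt{\Gamma\cD}$, and so Eq.~(\ref{window}) implies
\begin{equation}
K^{2}\le12\int\Gamma\,dt.
\label{cost}
\end{equation}
A self-avoiding path has fewer than $N$ jumps, so $\Gamma\le\sum j_{t}\le N\|\dot{p}_{t}\|_{1}/2$. This already gives $K\le6N$.

Next decompose $\bar{j}=\int j_{t}\,dt$, whose net inflow is $p_{1}-p_{1/2}$. Let $\theta(x,y)\in[0,1]$ be the fraction of $\bar{j}(x,y)$ that belongs to cycles. The flow $(1-\theta)\bar{j}$ consists of paths of total weight at most 1, and hence $\sum(1-\theta)\bar{j}\le N$. Choose $U$ optimal in the definition of $\cW$, and write
\begin{equation}
F=b-\nabla(U+\ln\rho)+\ell,\qquad\ell=\ln\frac{h(x)}{h(y)}.
\end{equation}
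We use $z\le(1-\theta)+\theta F$. The gradient term is independent of time, and it sums to zero against the cyclic flow $\theta\bar{j}$. Therefore
\begin{equation}
\int\Gamma\,dt\le N+\sum\theta\bar{j}\,b+\int\sum j_{t}\ell_{+}\,dt.
\label{three}
\end{equation}
Both $j_{t}$ and $(1-\theta)\bar{j}$ consist of self-avoiding paths. By Eq.~(\ref{window}),
\begin{equation}
\sum\theta\bar{j}\,b=\int\sum j_{t}b\,dt-\sum(1-\theta)\bar{j}\,b\le\cW\Big(\frac{K}{2}+1\Big).
\end{equation}

For the last term of Eq.~(\ref{three}), put $\psi(\ell)=\ell-1+e^{-\ell}\ge0$, so that $\sigma(p_{t},\rho)=\sum p_{t}(x)w(x,y)\psi(\ell)$. We have $\psi(\ell)\ge\ell^{2}/3$ for $0\le\ell\le1$, and $\psi(\ell)\ge\ell/e$ for $\ell\ge1$. Hence $z\ell_{+}\le z^{2}/2+3\psi(\ell)$ for $0\le z\le1$, and
\begin{equation}
\sum j_{t}\ell_{+}\le\frac{\Gamma}{2}+3\sigma(p_{t},\rho).
\end{equation}
With Eq.~(\ref{age}) we arrive at $\int\Gamma\,dt\le2N+\cW(K+2)+C\ln N$. Inserting this in Eq.~(\ref{cost}) and solving for $K$ gives $K^{2}\le C(N+\cW^{2})$.

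\section{Upper limit on Fisher information in terms of the cycle affinity.}\label{app:affinity}

Let $r(x,y)=\rho(x)w(x,y)$. By Eq.~(\ref{score}), $I_{F}=\sum r\,h(x)\nabla\xi$ and $\cD=\sum r\,h(x)(\nabla\xi)^{2}$. The inequality $u\ln(u/v)-u+v\ge(\sqrt{u}-\sqrt{v})^{2}$ gives
\begin{equation}
\cH\equiv\sum r\,(\nabla\sqrt{h})^{2}\le\sigma(p_{t},\rho).
\end{equation}
Write $r=r_{0}+J$ with $r_{0}(x,y)=\min[r(x,y),r(y,x)]$. The net inflow of $J$ is $\rho-p_{0}$. Thus $J$ is the sum of a flow $J'$, made of paths of total weight at most 1, and of cycles $\kappa$ with weights $q_{\kappa}$. We estimate the three contributions to $I_{F}$.

Since $r_{0}$ is symmetric,
\begin{equation}
\sum r_{0}\,h(x)\nabla\xi=-\sum r_{0}\sqrt{h(x)}\;\nabla\sqrt{h}\;\nabla\xi\le\sqrt{\cH\cD}.
\end{equation}
The paths contribute at most $[\cD\sum J'h(x)]^{1/2}$, and $\int\sum J'h(x)\,dt\le eN$.

For the cycles we adapt the estimate of Ohga, Ito and Kolchinsky \cite{ohga}. On the support of $J$ put $\tau=J/r$. Then $\tau\le\ln[r(x,y)/r(y,x)]$, so the sum of $\tau$ around $\kappa$ is at most $\cF$. The sum of $\nabla\xi$ around $\kappa$ vanishes, so we may subtract from $h$ its minimum on $\kappa$. For $x$ on $\kappa$,
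\begin{equation}
h(x)-\min_{\kappa}h\le2\sqrt{h(x)}\Big[\sqrt{h(x)}-\min_{\kappa}\sqrt{h}\Big]\le\sqrt{h(x)}\sum_{\text{edges of }\kappa}|\nabla\sqrt{h}|.
\end{equation}
Two applications of the Cauchy-Schwarz inequality now yield
\begin{equation}
\sum_{(x,y)\in\kappa}h(x)\nabla\xi\le\cF\Big[\sum_{(x,y)\in\kappa}\frac{(\nabla\sqrt{h})^{2}}{\tau}\Big]^{1/2}
\Big[\sum_{(x,y)\in\kappa}\frac{h(x)(\nabla\xi)^{2}}{\tau}\Big]^{1/2}.
\end{equation}
The cycles through a given edge have total weight at most $J=\tau r$. Summing with the weights $q_{\kappa}$ and using the Cauchy-Schwarz inequality once more, we find that the cycles contribute at most $\cF\sqrt{\cH\cD}$.

Finally, we add the three contributions and integrate over the window. Equations~(\ref{window}) and (\ref{age}) give
\begin{equation}
\frac{K^{2}}{2}\le\sqrt{3}\,K\Big[\sqrt{eN}+(1+\cF)\sqrt{C\ln N}\Big],
\end{equation}
and hence $K^{2}\le C(N+\cF^{2}\ln N)$.

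\end{document}
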